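# Resilient Decentralized Learning Is Computationally Hard, Even in One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized *empirical risk minimization* (ERM) often runs over links that an attacker can rewrite. Known efficient algorithms for this *man-in-the-middle* (MITM) setting reach only a neighborhood of the ERM solution. On a general network of $M$ nodes with $N$ samples each, they are also not known to attain the centralized statistical rate $1/\sqrt{MN}$. We prove that both shortcomings can be forced by computation alone, already for estimating one scalar mean. Assuming injective one-way functions, we construct, for every fixed $b$, undirected networks with the following properties. An inefficient algorithm solves ERM to accuracy $M^{-\Omega(1)}$ against a mobile attacker holding $b$ incoming links per node. Yet an efficient attacker holding one fixed incoming link per node makes every efficient algorithm, even one designed for the network, essentially no better than the constant output zero. For independent and identically distributed data, and under subexponential one-wayness, the inefficient algorithm matches a trusted server to first order, whereas every efficient algorithm loses a factor $M^{\Omega(1)}$. For algorithms that must handle all networks, the ERM lower bound needs only $\mathrm{NP}\ne\mathrm{RP}$. The results extend to locally bounded Byzantine attacks on directed networks.

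## 1 Introduction

A decentralized learning algorithm is judged by how closely it solves the ERM problem and by how well its output generalizes. Without attacks, a connected network can match a central server on both counts. Under attacks, nodes must screen what they receive, and screening introduces bias.

Fang, Dixit, Bajwa and Gürbüzbalaban [1] study this problem when an attacker may alter $b$ incoming links at every node in every round. Under a connectivity assumption, their algorithm RESIST converges to a neighborhood of the ERM solution whose radius grows with the heterogeneity of the data. Its statistical guarantee lies between the local rate $1/\sqrt N$ and the centralized rate $1/\sqrt{MN}$.

Some loss is unavoidable, since different datasets can produce identical observations. The natural goal is therefore an efficient algorithm that comes close, on every network, to the best accuracy that the network permits. We show that, under standard complexity assumptions, no such algorithm exists. On suitable networks, an attacker can in effect encrypt the data in transit: what a node receives determines the answer, but computing it requires inverting a one-way function.

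### 1.1 Relation to prior works

RESIST follows the screening methods ByRDiE and BRIDGE [2, 3]. Gaucher, Dieuleveut and Hendrikx [4] obtain a nearly optimal breakdown point over graphs of a given algebraic connectivity, and remark that particular graphs may tolerate more. Zhang et al. [5] recover the attack-free convergence rate by identifying faulty machines in a data-contamination model. With a trusted server, medians and trimmed means estimate a scalar nearly optimally [6]. The lower bounds in this line of work are information-theoretic and do not separate efficient algorithms from inefficient ones.

The closest complexity results concern other tasks. Deciding whether a graph is robust is coNP-complete [7], but screening algorithms never need to decide this. Secure state reconstruction is NP-hard [8], but that is a centralized problem of growing dimension. Pagourtzis, Panagiotakos and Sakavalas [9] give NP-hardness evidence against efficient, optimally resilient broadcast. Srinathan, Pandu Rangan and Kumaresan [10] prove an exponential communication bound for perfect transmission against a non-threshold adversary. Cryptographic gaps in sample complexity go back to [11], where the learning problem itself is difficult. Here the learning problem is trivial, and the difficulty comes from the network.

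| Work | Task | Type of result |
|---|---|---|
| RESIST [1] | Learning under MITM attacks | Upper bound |
| Robust gossip [4] | Byzantine averaging | Spectral upper bound and information-theoretic limit |
| Zhang et al. [7] | Testing graph robustness | coNP-completeness |
| **This work** | Scalar ERM and mean estimation | Gap between efficient and unrestricted algorithms |

*Table 1: Position of this work.*

We use several known ideas. Our inefficient algorithm applies certified propagation [12] to every hypothesis, much as in [13]. Our attack duplicates nodes, following Fischer, Lynch and Merritt [14]. The construction uses the low-degree extension of [15], a splitting recursion in the spirit of Baker and Pixley [16], and line percolation [17]. The hardness reductions use [18, 19].

### 1.2 Our contributions

The main technical result, Theorem 4.3 together with Lemma 4.4, is unconditional. It compiles any injective circuit into a network of polynomial size. The network lets every node recover almost all of the data. Nevertheless, an attacker can reduce the view of designated nodes to the circuit's output and a masked copy of the data.

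We derive three consequences.

1. For heterogeneous data, the optimal ERM error is polynomially small, while efficient algorithms achieve only the trivial error (Theorem 5.1).
2. No polynomial-time algorithm has a nontrivial guarantee on all networks with polynomially small optimal error, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 5.2).
3. For i.i.d. data, the centralized rate is attainable, but efficient algorithms miss it by a polynomial factor (Theorem 7.1).

The upper bounds hold for any prescribed constant budget $b$, and the lower bounds use budget one. Hence no constant factor of extra redundancy closes the gap. To our knowledge, these are the first statistical–computational gaps for resilient decentralized learning that are caused by the network.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$. Restriction of an assignment, or of a set of assignments, is written $\sigma|_U$ or $A|_U$. Asymptotic statements refer to sufficiently large networks. Their constants may depend on $b$ and on the polynomial size bounds involved.

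### 1.4 Organization

Section 2 gives the model, Section 3 the inefficient algorithm, and Section 4 the construction. Sections 5–7 treat ERM, Byzantine attacks and statistical rates. Longer proofs are in Appendices A–D.

## 2 Problem Formulation

### 2.1 Background: Risk minimization

Each node holds $N\le M^{O(1)}$ samples in $\{-1,+1\}$, and $Z$ denotes the whole dataset. The loss is $\ell(w,z)=\frac12(w-z)^2$ with $w\in\mathbb R$. Thus $w^*_{\rm ERM}$ is the mean of all $MN$ samples. If the samples are i.i.d. from the law $\mathbb P_\theta$ with mean $\theta$, the statistical risk minimizer is $\theta$. This loss is smooth and strongly convex, so it belongs to every function class considered in [1].

### 2.2 System model

The nodes communicate in synchronous rounds over a graph $\mathcal G$, and node $v$ outputs $\widehat w_v$. They may use randomness, forward raw data, and send different messages to different neighbors.

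An algorithm is *efficient* on a sequence of networks if the entire computation of each node is a randomized circuit of size $M^{O(1)}$. These circuits may depend arbitrarily on $\mathcal G$. In particular, preprocessing the topology is free.

### 2.3 Man-in-the-middle attack model

An attack of *budget* $b$ replaces, in each round, the messages on at most $b$ incoming links of every node. An undirected edge counts as two links. The attack is *static* if the attacked links never change.

The attacker knows the algorithm and the data and can read all links. No secret keys are installed in advance. Our upper bounds allow an unbounded attacker. Our lower bounds use a polynomial-size attacker who does not see the nodes' private coins.

### 2.4 Problem statement

We ask whether efficient algorithms can approach the accuracy of unrestricted ones. We use the following hypotheses.

**Assumption 2.1.** There are injective functions $\varphi_n$ on $\{0,1\}^n$, computed by polynomial-size circuits, such that every polynomial-size circuit recovers a uniform $\omega$ from $\varphi_n(\omega)$ with negligible probability.

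**Assumption 2.2.** In addition, for some $\gamma\in(0,1)$, circuits of size $2^{n^\gamma}$ succeed with probability at most $2^{-n^\gamma}$ for all large $n$.

Modular exponentiation is a standard candidate for both. We use the Goldreich–Levin theorem in the following form.

**Fact 2.3** ([18]). Let $F$ be any function, and let $\omega,\rho\in\{0,1\}^n$ be independent and uniform. Suppose a circuit of size $S$ predicts $\langle\omega,\rho\rangle \bmod 2$ from $(F(\omega),\rho)$ with probability at least $\frac12+\epsilon$. Then a circuit of size $S\cdot\mathrm{poly}(n/\epsilon)$ recovers $\omega$ from $F(\omega)$ with probability at least $1/\mathrm{poly}(n/\epsilon)$.

## 3 Learning by Elimination

### 3.1 Graph connectivity

**Definition 3.1.** A set $C$ of nodes is *closed* if every node outside $C$ has at most $2b$ in-neighbors in $C$. It is *proper* if it omits some node. Let $\kappa_b(\mathcal G)$ be the largest size of a proper closed set.

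Assumption 3.3 of [1] requires a source component with more than one node after any $2b$ incoming links are deleted at each node. This follows from $\kappa_b<M/2$. Indeed, consider a strongly connected component that has no incoming links after the deletion. Its complement is proper and closed, so the component has more than $M/2$ nodes and is unique.

### 3.2 The algorithm

**Algorithm 1 (ELIMINATE).**

1. Node $v$ rejects every candidate dataset that disagrees with its own samples.
2. For $M$ rounds, it sends its set of rejected candidates to its out-neighbors, and rejects every candidate listed by at least $b+1$ in-neighbors in that round.
3. It outputs a candidate that it has not rejected.

**Lemma 3.2.** Under any attack of budget $b$, no node rejects the true dataset. Any candidate surviving at some node differs from the true dataset only on a proper closed set.

*Proof.* A first rejection of the true dataset would require $b+1$ corrupted messages at one node in one round.

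For another candidate, let $S_0$ be the set of nodes where it is wrong. Obtain $S_{t+1}$ from $S_t$ by adding every node with at least $2b+1$ in-neighbors in $S_t$. By induction, all nodes of $S_t$ reject the candidate by round $t$. The set $S_M$ is closed, contains $S_0$, and omits every node at which the candidate survives. ∎

## 4 Construction of the Hard Networks

Fix $b\ge1$, and put $K=2b$ and $r=K+1$. For a large integer $h$, let $m=h^h$. Choose a prime $q\in[h^{3K+10},2h^{3K+10}]$, write $\mathbb F=\mathbb F_q$, and set
$$R=q^{hK^2},\quad T=R^3,\quad \Lambda=R^6,\quad s=\lceil\log_hT\rceil,\quad J=h^{K+2},\quad \tau=K^2J .$$
Then $s=O(h)$, $q^{O(h)}=m^{O(1)}$, and $m^2\le R\le m^{O(1)}$.

### 4.1 The encoding

A *probe* is a $K^2$-tuple of points of $\mathbb F^h$, so there are $R$ probes. Each *block* $j\in[T]$ consists of $s$ independent uniform probes. The values of a function on the points of block $j$ form a *word* $a_j\in\mathbb F^{sK^2}$. For each *position* $i\in[\Lambda]$ and each word $a$, independently set $g_i(a)=-1$ with probability $1/h$, and $g_i(a)=+1$ otherwise.

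A *pattern* is a set of at most $K$ distinct words, each carrying a sign, partitioned into cells. Position $i$ *splits* the pattern if $\mathrm{sign}(a)\,g_i(a)$ is nonconstant on some cell. A sequence of patterns is *fresh* if each cell contains at most one word that occurs in an earlier pattern.

**Lemma 4.1.** With probability $1-o(1)$, the following hold.

- **(P1)** For every set of at most $R/h$ probes, at most $R$ blocks have all their probes in that set.
- **(P2)** For every fresh sequence of $J$ patterns, at most $R$ positions split all of them.
- **(P3)** For every word $a$, at most $2\Lambda/h$ positions have $g_i(a)=-1$.

The proof is in Appendix A. We fix a choice with these properties.

**Definition 4.2.** An *instance* is a Boolean circuit of size $m^{O(1)}$ and fan-in at most two, with input $x\in\{0,1\}^m$. It outputs an acceptance bit, a string $y(x)$ called the *tag*, and signs $\chi_1(x),\dots,\chi_T(x)\in\{\pm1\}$. Distinct accepted inputs must have distinct tags.

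Shorter inputs are padded with bits that the circuit requires to be zero. This increases their length only polynomially.

Choose a prime $q'=m^{O(1)}$ larger than $(K\tau)^2(|y|+1)$. For each $p\in\mathbb F_{q'}$, add gates computing $\mathrm{hash}_p=\sum_k y_kp^k \bmod q'$. Counting roots of differences gives the following.

- **(P4)** For any set of at most $K\tau$ accepted inputs, some $p$ gives them pairwise distinct hashes.

### 4.2 Local assignments

The *variables* are the points of $\mathbb F^h$ and the wires of the circuit. The input wires are identified with the points of $\{0,\dots,h-1\}^h$. Wires have range $\{0,1\}$, except that the acceptance wire has range $\{1\}$. Other points have range $\mathbb F$.

Let $P_x$ be the polynomial of degree less than $h$ in each coordinate that extends $x$. An accepted $x$ defines an assignment $\pi_x$ to all variables, by evaluating $P_x$ and the circuit.

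An *atom* is one of the following sets of variables:

- a single variable;
- an axis-parallel line in $\mathbb F^h$;
- the wires of one gate;
- the output wires of one $\mathrm{hash}_p$;
- the points of block $j$ together with the wire $\chi_j$.

Put $d_0=K^3+K^2+3$. A *scope* $U$ is a set of at most $Kd_0$ atoms. Let $\Sigma_U$ be the set of assignments to its variables that respect the ranges, have degree less than $h$ on each line atom of $U$, and satisfy each gate atom of $U$. The set $\Sigma_\emptyset$ consists of the empty assignment. There are $m^{O(1)}$ scopes, and each $\Sigma_U$ can be listed in time $m^{O(1)}$.

If an assignment $\sigma$ covers the atom of block $j$, define the *code bit*
$$\beta_{ji}(\sigma)=\chi_j(\sigma)\,g_i(a_j(\sigma)).$$
We abbreviate $\beta_{ji}(\pi_x)$ to $\beta_{ji}(x)$.

### 4.3 The network

The network consists of disjoint cliques joined by edges called *bridges*. There is one *hub* clique, and one *data clique* $(j,i)$ for each block and position. There are also *statement cliques* $[p,U,A]$, where $p\in\mathbb F_{q'}$ and $A\subseteq\Sigma_U$. Such a clique represents the statement $\pi_x|_U\in A$. We include all those with $|A|\le K$, together with those required by the rules below.

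A *rule* $X\Leftarrow(X_1,\dots,X_r)$ has a conclusion $X$ and $r$ premises. To implement it, add $r$ new *receiver* nodes to $X$. For each receiver and each $k\in[r]$, add a new *sender* node to $X_k$ and join it to that receiver by a bridge. We write $X\Leftarrow X'$ when all $r$ premises equal $X'$.

- **(R0)** Hub $\Leftarrow[p,\emptyset,\Sigma_\emptyset]$ for every $p$.
- **(R1)** $[p,U,A]\Leftarrow[p,U',A|_{U'}]$ whenever $|A|\le K$ and $U'\subsetneq U$.
- **(R2)** $[p,U,A]\Leftarrow[p,U',\{\sigma\in\Sigma_{U'}:\sigma|_U\in A\}]$ whenever $|A|\le K$ and $U\subsetneq U'$.
- **(R3)** $[p,U,A]\Leftarrow([p,U,A\setminus A_k])_{k\in[r]}$ whenever $|A|>K$. Here $A_1,\dots,A_r$ is a fixed partition of $A$ into nearly equal parts.
- **(R4)** $[p,U,A]\Leftarrow(j,i)$ whenever $|A|\le K$, the scope $U$ contains the atoms of $\mathrm{hash}_p$ and block $j$, and any two elements of $A$ with equal $\mathrm{hash}_p$ have equal $\beta_{ji}$.
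- **(R5)** $X\Leftarrow$ hub for every other clique $X$.

Rule (R3) multiplies $|A|$ by at most $1-1/(2r)$. Its recursion therefore has depth $O(\log m)$ and creates $m^{O(1)}$ cliques.

Let $M_0$ be the number of nodes outside the data cliques. Pad all data cliques to a common size $H=m^{O(1)}$ with $H\ge R^{10}$ and $T\Lambda H\ge RM_0$. Then
$$M=M_0+T\Lambda H=m^{O(1)},\qquad M_0\le M/R .$$
The whole construction takes randomized polynomial time. It depends on the circuit, but not on $x$ or $y(x)$.

### 4.4 The two key properties

The first property says that the network carries almost all of the information.

**Theorem 4.3.** Let $C$ be a proper closed set. Every clique is either contained in $C$ or has at most $K$ nodes in $C$. For all but $R$ blocks $j$, at most $R$ data cliques $(j,i)$ are contained in $C$. Consequently,
$$\kappa_b(\mathcal G)\le M_0+(R\Lambda+TR)H+KT\Lambda\le 2M/R .$$

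The proof is in Appendix B. The second property says that an attacker can mask this information. For an accepted $x$, let $Z^x$ be obtained from $Z$ by multiplying all samples in each data clique $(j,i)$ by $\beta_{ji}(x)$.

**Lemma 4.4.** For every efficient algorithm there is an efficient randomized procedure $\mathrm{Sim}$ with the following property. For every dataset $Z$ and accepted $x$, there is a static attack of budget one, efficient given $x$ and $Z$, under which the hub's outputs are distributed as $\mathrm{Sim}(y(x),Z^x)$. The procedure is constructed in polynomial time from the instance, the network and the algorithm.

The proof is in Appendix C.

## 5 Hardness of ERM Under Strong Convexity

**Theorem 5.1.** Suppose Assumption 2.1 holds, and fix $b\ge1$. There are $c>0$ and undirected networks with $M\to\infty$ and $\kappa_b\le M^{1-c}$ such that the following hold.

1. For every dataset and every attack of budget $b$, ELIMINATE lets every node achieve
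$$|\widehat w_v-w^*_{\rm ERM}|\le 2M^{-c}.$$
2. Against every efficient algorithm, an efficient attacker can choose a random dataset and a static attack of budget one such that every hub node has
$$\mathbb E\,|\widehat w_v-w^*_{\rm ERM}|\ge1-o(1).$$
In these datasets, a fraction $1-o(1)$ of all samples are equal.

*Proof.* Use the instance with input $x=(\omega,\rho)$, tag $(\varphi_n(\omega),\rho)$, and all signs equal to $\chi=(-1)^{\langle\omega,\rho\rangle}$. Part 1 follows from Theorem 4.3 and Lemma 3.2 by taking the mean of a surviving candidate.

For part 2, choose $\omega$ and $\rho$ uniformly. Give every sample in data clique $(j,i)$ the value $\beta_{ji}(x)$, and give all other samples the value $+1$. By (P3), all but a fraction $2/h+1/R$ of the samples equal $\chi$. Hence $w^*_{\rm ERM}=\chi+o(1)$.

The masked dataset $Z^x$ consists entirely of ones. By Lemma 4.4, a hub output can therefore be sampled efficiently from the tag alone. Let $\overline w_v$ be this output clipped to $[-1,1]$. A random sign with mean $\overline w_v$ equals $\chi$ with probability $\frac12+\frac12\mathbb E[\chi\overline w_v]$. Fact 2.3 and Assumption 2.1 give $\mathbb E[\chi\overline w_v]\le o(1)$. Finally, $|\widehat w_v-\chi|\ge1-\chi\overline w_v$. ∎

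The constant output zero always has error at most one, so part 2 is asymptotically tight. If the algorithm reaches approximate consensus, as decentralized ERM requires, the bound extends from the hub to every node.

For a single algorithm that must handle all networks, no cryptographic assumption is needed.

**Theorem 5.2.** Fix $b\ge1$ and $\epsilon\in(0,1)$. There is $c>0$ for which the following holds. Suppose a randomized polynomial-time algorithm, given the graph as input, satisfies
$$\mathbb P\big(|\widehat w_v-w^*_{\rm ERM}|\le1-\epsilon\big)\ge2/3$$
for every undirected network with $\kappa_b\le M^{1-c}$, every node, every dataset and every static attack of budget one. Then $\mathrm{NP}=\mathrm{RP}$.

*Proof.* By Valiant and Vazirani [19], it suffices to find, in randomized polynomial time, the satisfying input $x$ of any circuit that has exactly one. Pad the input so that the circuit has size $O(m)$. This makes the exponent $c$ depend only on $b$.

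For each input coordinate $k$, form the instance with empty tag and all signs equal to $(-1)^{x_k}$. Uniqueness makes this a valid instance. With probability $1-o(1)$, its network satisfies $\kappa_b\le M^{1-c}$. Run $\mathrm{Sim}$ on the all-ones dataset, which does not require knowing $x$. As in the preceding proof, the result is distributed as the output under a legal attack with $w^*_{\rm ERM}=(-1)^{x_k}+o(1)$. Its sign reveals $x_k$ with probability at least $2/3-o(1)$. Repetition recovers all of $x$. ∎

## 6 Extension to Decentralized Byzantine Attacks

In the $b$-local Byzantine model, a fixed set of nodes behaves arbitrarily, and each regular node has at most $b$ faulty in-neighbors. Orient every bridge from its sender to its receiver. Appendix B uses bridges only in this direction, so Theorem 4.3 remains valid.

**Corollary 6.1.** On the oriented networks, Theorem 5.1 and Theorem 7.1 below hold at the regular nodes, with $b$-local Byzantine attacks in the upper bounds and $1$-local attacks in the lower bounds. Theorem 5.2 holds likewise for directed networks.

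*Proof.* A Byzantine attack is a MITM attack on the links from faulty nodes to regular nodes, as observed in [1]. This gives the upper bounds. The faulty set is itself proper and closed, so restricting ERM to the regular nodes changes its solution by only $O(1/R)$.

On the oriented network, the attack in Appendix C changes only messages sent by the statement cliques whose statements are false. Declare their nodes faulty. Every regular node then has at most one faulty in-neighbor. ∎

## 7 Statistical Learning Rates

In Section 5 the attacker chose the data. We now let all samples be i.i.d. from $\mathbb P_\theta$, as in the statistical analysis of [1].

### 7.1 The centralized rate is attainable, but not efficiently

**Theorem 7.1.** Suppose Assumption 2.2 holds, and fix $b\ge1$. There are $c>0$ and undirected networks with $M\to\infty$ and $\kappa_b\le M^{1-c}$ such that the following hold.

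1. There is an algorithm such that, for every $\theta$ and every attack of budget $b$, with probability $1-o(1)$ all nodes satisfy
$$|\widehat w_v-w^*_{\rm ERM}|=o\big(1/\sqrt{MN}\big).$$
2. For every efficient algorithm and every hub node $v$, there are $\theta$ and an efficient static attack of budget one such that
$$\mathbb P_\theta\Big(|\widehat w_v-\theta|\ge \frac{M^{c}}{\sqrt{MN}}\Big)\ge\frac12-o(1).$$

The proof is in Appendix D. Since $\mathbb E(w^*_{\rm ERM}-\theta)^2\le1/(MN)$, part 1 attains the centralized rate, with the leading constant of the pooled sample mean.

### 7.2 Discussion

These networks satisfy the connectivity assumption of [1]. The gap between the local and centralized rates in that work therefore cannot be closed in general by a sharper analysis or a better efficient screening rule, even where the centralized rate is possible in principle.

The lower bounds rest on the stated complexity assumptions. The networks are specially constructed and have polynomial degrees, and the exponent $c$ is small and depends on $b$. The results do not exclude optimal efficient algorithms on structured graph families, or in systems with preinstalled authentication keys.

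## 8 Conclusion

The best accuracy possible on an attacked network can be far better than the best accuracy possible in polynomial time. This happens for a scalar quadratic loss, for i.i.d. data, and under any constant factor of extra redundancy. A general theory of efficient resilient learning must therefore restrict the network or use a weaker benchmark. It remains open how large the statistical gap can be, and which graph families admit efficient optimal algorithms.

## Appendix A: Proof of Lemma 4.1

Among $n$ independent events of probability at most $1/n$, at least $R$ occur with probability at most $\binom nR n^{-R}\le1/R!$.

**(P1).** A block lies within a fixed set of at most $R/h$ probes with probability at most $h^{-s}\le1/T$. A union bound over sets gives failure probability at most $2^R/R!$.

**(P2).** Fix a fresh sequence and a position $i$. Condition on the values of $g_i$ at all words of earlier patterns. Each cell of the current pattern has at most one word whose value is already fixed. Prescribing at most $K$ new values therefore makes every cell constant, and this has probability at least $h^{-K}$. Thus $i$ splits all $J$ patterns with probability at most
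$$(1-h^{-K})^J\le e^{-h^2}\le1/\Lambda .$$
Different positions are independent. The number of sequences is at most $(2Kq^{sK^2}+1)^{KJ}=\exp(h^{O(1)})=o(R!)$.

**(P3).** Chernoff's inequality bounds the failure probability by $q^{sK^2}e^{-\Lambda/(3h)}=o(1)$. ∎

## Appendix B: Proof of Theorem 4.3

Fix a proper closed set $C$, and call a clique *active* if it is contained in $C$. A clique with $r$ nodes in $C$ is active, which proves the first assertion. If all premises of a rule are active, its $r$ receivers lie in $C$, so its conclusion is active. By (R5), the hub is inactive.

We may assume that some data clique is active. For almost every block, we will extract from the inactive statements a fresh sequence of patterns that every active position must split.

### B.1 Configurations

Fix $p$. Call $(U,A)$ a *configuration* if $|A|\le K$ and $[p,U,A]$ is inactive. The elements of $A$ are its *members*. The rules give the following.

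- **(C0)** $(\emptyset,\Sigma_\emptyset)$ is a configuration, by (R0).
- **(C1)** The restriction of a configuration to a smaller scope is a configuration, by (R1).
- **(C2)** If $(U,A)$ is a configuration and $U'\supseteq U$ is a scope, some configuration $(U',A')$ has $A'|_U\subseteq A$. This follows from (R2) and repeated use of (R3).
- **(C3)** Suppose $U$ contains $\mathrm{hash}_p$ and block $j$, and $(j,i)$ is active. Then every configuration on $U$ has two members with equal hash and different $\beta_{ji}$, by (R4).

Every configuration is nonempty. Otherwise, (C1) and (C2) would give an empty configuration on a scope to which (C3) applies.

An *extension of $(U,A)$ by a set $W$ of atoms* is a configuration $(U\cup W,A')$ for which restriction is a bijection from $A'$ to $A$. Each member then has a unique *lift*. By (C1), restricting an extension by $W$ gives an extension by any subset of $W$.

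Call $(U,A)$ *$d$-extendable* if $|U|+d\le Kd_0$ and, whenever $W'\subseteq W$ and $|W|\le d$, every extension by $W'$ is the restriction of an extension by $W$. An extension by $k\le d$ atoms is then $(d-k)$-extendable.

**Lemma B.1.** A $d_0$-extendable configuration exists.

*Proof.* Call $(U,A)$ *minimal* if no proper subset of $A$ is a configuration on $U$. Start from (C0). While there is a minimal configuration $(U\cup W,A')$ with $|W|\le d_0$, $A'|_U=A$ and $|A'|>|A|$, move to it. There are at most $K-1$ moves. Let $(U,A)$ be the final configuration.

Take an extension $A'$ by $W'\subseteq W$, where $|W|\le d_0$. By (C2), some minimal configuration $A''$ on $U\cup W$ restricts into $A'$. By (C1) and minimality of $A$, we have $A''|_U=A$. Since no move is possible, $|A''|=|A|$. Thus $A''$ is an extension whose restriction is $A'$. ∎

### B.2 Lists and rigid members

Let $\sigma$ be a member of a $d$-extendable configuration, with $d\ge2$. Its *list* $\mathcal L(W)$ consists of the assignments to the variables of $W$ given by lifts of $\sigma$ in extensions by $W$. Suppose all variables of $W'$ occur in $W$, and $|W\cup W'|\le d$. Extending to $W\cup W'$ and restricting shows that
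$$\mathcal L(W)|_{W'}=\mathcal L(W').\tag{1}$$

Call $\sigma$ *rigid* if its list at every single variable has one element. By (1), these values satisfy every line, gate and range constraint. They therefore equal $\pi_x$ for an accepted input $x$, which we call the *input of $\sigma$*. Every lift of $\sigma$ by at most $d-1$ atoms agrees with $\pi_x$, as is seen by adding any one variable to the scope. In particular, distinct rigid members have distinct inputs. Lifts of rigid members by at most $d-2$ atoms remain rigid.

**Lemma B.2.** Suppose $Q\subseteq\mathbb F^h$ contains every axis-parallel line on which it has more than $D$ points. Then $Q=\mathbb F^h$, or $Q$ has density at most $hD/q$.

*Proof.* We prove the bound $kD/q$ in dimension $k$ by induction. The case $k=1$ is immediate. If more than $D$ parallel coordinate hyperplanes lie in $Q$, so does every line crossing them. Otherwise, the induction hypothesis on the remaining hyperplanes bounds the density by $D/q+(k-1)D/q$. ∎

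Put $L=(K+1)\tau$ and $\eta=h^2L^2/q$, so that $\eta<1/2$.

**Lemma B.3.** In a $3$-extendable configuration, the following hold.

1. If a member has lists of size at most $L$ at more than an $\eta$ fraction of the points, its lift is rigid in some extension by one atom.
2. For two distinct members and all but an $\eta$ fraction of points $\xi$, some extension by $\xi$ gives their lifts different values at $\xi$.

*Proof.* For part 1, put $D=hL^2$. Any $L+1$ distinct univariate polynomials of degree less than $h$ have pairwise distinct values at all but $D$ points. Hence, by (1), a line with more than $D$ points of list size at most $L$ has list size at most $L$ itself. So does every point on it. By Lemma B.2, all points have list size at most $L$.

Choose a point $\xi_0$ of largest list size $L_*$. The same argument bounds the list size of every line by $L_*$. Call $\xi$ *tied* if $\mathcal L(\{\xi_0,\xi\})$ is the graph of a bijection between the two lists, and count $\xi_0$ as tied.

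On a line through a tied point, evaluation at that point is a bijection from the line's list to the point's list. Evaluation is also injective at all but $D$ points of the line, and by (1) those points are tied. Changing coordinates one at a time shows that the tied points have density at least $(1-D/q)^h\ge1-\eta$.

Now fix an extension by $\xi_0$. The lifted member has singleton lists at all tied points. The first paragraph, with $1$ in place of $L$, gives singleton lists at all points. Induction through the gates, using (1), gives singleton lists at all wires.

For part 2, let $Q$ be the set of variables at which the two lifts agree in every extension by that variable. A line with more than $h$ points in $Q$ lies in $Q$. So does the output of a gate whose inputs lie in $Q$. If $Q$ contained more than an $\eta$ fraction of the points, Lemma B.2 would imply that it contains every variable. The two members would then be equal. ∎

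### B.3 Construction of a fresh sequence

**Step 1: Choose $\tau$ configurations.** We construct them in order and call them *threads*. Let $X_{t-1}$ be the set of inputs of rigid members in the first $t-1$ threads. By (P4), choose $p_t$ giving distinct hashes to all of $X_{t-1}$.

Take a $d_0$-extendable configuration for $p_t$. While some extension by at most $K^2$ atoms has more rigid members, move to it. After at most $K$ moves we obtain thread $t$. It is $(K^2+3)$-extendable, and no extension by at most $K^2$ atoms has more rigid members. Number its members, and call the nonrigid ones *free*.

**Step 2: Separate the members with a random probe.** Index the points of a probe as $\xi_{kl}$, with $k,l\in[K]$. Choose them uniformly, one at a time. After each choice, extend every thread by that point, using a fixed selection rule subject to these requirements:

- At $\xi_{kl}$ with $k\ne l$, members $k$ and $l$ of each thread receive different values, if both exist.
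- At $\xi_{kk}$, the free members numbered $k$ in the different threads receive pairwise different values. These values also avoid $\{P_x(\xi_{kk}):x\in X_\tau\}$.

For each thread, the first requirement fails with probability at most $\eta$, by Lemma B.3(2). For the second, treat the threads in order. Each must avoid fewer than $L$ values. By Lemma B.3(1) and the stopping condition in Step 1, the relevant list has more than $L$ values, except with probability $\eta$.

We also require the polynomials $P_x$, for $x\in X_\tau$, to have distinct values at $\xi_{11}$. They have total degree less than $h^2$. By the Schwartz–Zippel lemma, the overall failure probability is at most
$$K^2\tau\eta+(K\tau)^2h^2/q=O(h^{3K+8}/q)\le1/h .$$
Call a probe *good* if all requirements are met.

For a good probe, call the $K^2$ values of a member its *signature*. Signatures have the following properties.

- They are distinct within each thread.
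- Two rigid members have equal signatures only if they have the same input.
- A free member's signature differs from every rigid member's signature.
- Free members with the same number have different signatures.

Thus a free member shares its signature with at most $K-1$ others, and a thread shares a free signature with fewer than $K^2$ other threads. Greedy selection gives $\tau/K^2=J$ threads among which no free signature is repeated. Keep them in their original order.

**Step 3: Apply the code property.** Suppose block $j$ contains a good probe. Extend each selected thread $t$ further by block $j$ and $\mathrm{hash}_{p_t}$. Form a pattern from its members' words and signs $\chi_j$, with cells given by their hash values. The words are distinct because they contain the signatures.

This sequence of patterns is fresh. A word that occurred earlier must belong to a rigid member whose input lies in $X_{t-1}$. Two such members of thread $t$ have different hashes by the choice of $p_t$, so they lie in different cells.

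By (C3), if $(j,i)$ is active, position $i$ splits all $J$ patterns. By (P2), block $j$ has at most $R$ active data cliques. Finally, (P1) shows that at most $R$ blocks contain no good probe. ∎

## Appendix C: Proof of Lemma 4.4

**The simulation.** Given a tag $y$ and a dataset $\widetilde Z$, run the algorithm in a virtual network. This network has one copy of the hub and of each statement clique, with data from $\widetilde Z$. It has two copies of each data clique $(j,i)$, labeled $+$ and $-$, with data $\widetilde Z_{ji}$ and $-\widetilde Z_{ji}$.

Messages within a copy of a clique are delivered normally. On every bridge, the message from receiver to sender is replaced by a fixed blank. Messages from sender to receiver are delivered, with two conventions:

- In (R5), both copies of a data clique receive the hub's messages.
- In (R4), the receiver hears the copy labeled $\beta_{ji}(\sigma)$, where $\sigma\in A$ has hash value $\mathrm{hash}_p(y)$. The rule guarantees that this label does not depend on the choice of $\sigma$. If there is no such $\sigma$, use $+$.

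Let $\mathrm{Sim}(y,\widetilde Z)$ return the virtual hub's outputs. It runs at most $2M$ node programs and does not use $x$.

**The attack.** Take $y=y(x)$ and $\widetilde Z=Z^x$. The virtual copy labeled $\beta_{ji}(x)$ then holds the real data of clique $(j,i)$, and we identify the two. Call a statement clique $[p,U,A]$ *dead* if $\pi_x|_U\notin A$. All other real cliques are *live*.

If the conclusion of a rule is live, all its premises are live, except that (R3) has exactly one dead premise. If the conclusion of (R4) is live, we may take $\sigma=\pi_x|_U$. Its virtual receivers therefore hear the copy identified with the real data clique.

The attacker privately runs the virtual dead cliques and the unused copies of the data cliques. Their incoming messages from live cliques are obtained by reading the real links. The attacker makes two changes in the real network:

1. It replaces every receiver-to-sender bridge message by the blank.
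2. On a bridge from a dead sender to a live receiver, it substitutes the virtual sender's message.

Each sender has one bridge, each live receiver has at most one bridge to a dead sender, and no node has both roles. The attack is therefore static and has budget one. By induction on rounds, every live node receives exactly the messages of its virtual counterpart. This includes the hub. ∎

## Appendix D: Proof of Theorem 7.1

Let $k=\lfloor n^{\gamma/2}\rfloor$. The instance has input $x=(\omega,\Phi)$, where $\omega\in\{0,1\}^n$ and $\Phi$ is a polynomial of degree less than $k$ over $\mathbb F_{2^n}$. Identify the blocks with distinct field elements, and field elements with $n$-bit strings. Define
$$y(x)=(\varphi_n(\omega),\Phi),\qquad \chi_j(x)=(-1)^{\langle\omega,\Phi(j)\rangle}.$$
The tag is injective and $M=n^{O(1)}$. Theorem 4.3 gives the bound on $\kappa_b$.

### D.1 The upper bound

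Put $\lambda=2\sqrt{\ln M}$. A *group* is a single data node, a data clique, or the union of the data cliques of one block. Call a dataset *typical* if there is a center $\theta'$ such that the sample mean of every group $X$ is within $\lambda/\sqrt{|X|N}$ of $\theta'$. By Hoeffding's inequality, the true dataset is typical with center $\theta$, except with probability $6/M$.

Each node runs ELIMINATE, chooses a typical surviving candidate, and outputs its mean over the data nodes. It outputs zero if there is no such candidate.

Suppose the true dataset is typical. Compare it with the chosen candidate, which has center $\theta'$ and differs from it only on a proper closed set $C$. Write
$$\sigma_0=N^{-1/2},\quad\sigma_1=(HN)^{-1/2},\quad\sigma_2=(\Lambda HN)^{-1/2},\quad\sigma_3=(T\Lambda HN)^{-1/2}.$$

Some data node lies outside $C$, so $|\theta-\theta'|\le2\lambda\sigma_0$. The two means at any data node therefore differ by at most $4\lambda\sigma_0$.

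In a data clique not contained in $C$, the two means differ by at most $4K\lambda\sigma_0/H\le\lambda\sigma_1$. Hence $|\theta-\theta'|\le3\lambda\sigma_1$, and the two means in any data clique differ by at most $5\lambda\sigma_1$.

By Theorem 4.3, in all but $R$ blocks the two means differ by at most
$$\frac{4K\lambda\sigma_0}{H}+\frac{5\lambda\sigma_1R}{\Lambda}\le\frac{(4K+5)\lambda\sigma_3}{\sqrt R}\le\lambda\sigma_2 .$$
As before, it follows that the two means in any block differ by at most $5\lambda\sigma_2$. The means over all data nodes thus differ by at most
$$\frac{(4K+5)\lambda\sigma_3}{\sqrt R}+\frac{5\lambda\sigma_2R}{T}=\frac{(4K+10)\lambda\sigma_3}{\sqrt R}=o\big(1/\sqrt{MN}\big).$$

Finally, the difference between $w^*_{\rm ERM}$ and the true mean over the data nodes has mean zero and variance at most $\sigma_3^2M_0/M\le\sigma_3^2/R$. Chebyshev's inequality completes the proof of part 1.

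### D.2 The lower bound

Let $\theta_1$ be the largest power of $1/2$ for which $F=\theta_1\sqrt{MN}$ satisfies $12F^2\le k$. Then $F\ge\sqrt{k/48}=M^{\Omega(1)}$.

The attacker chooses $\omega$ and $\Phi$ uniformly, independently of the data, and applies Lemma 4.4. Let $\Psi(y,\widetilde Z)$ be the probability that the simulated node $v$ outputs at least $\theta_1/2$. It suffices to show that $\mathbb E\,\Psi(y(x),Z^x)$ changes by $o(1)$ between $\theta=0$ and $\theta=\theta_1$. One of these two parameters then gives error at least $\theta_1/2$ with probability $1/2-o(1)$.

When $\theta=0$, the masked data are uniform and independent of $x$. From now on let $\theta=\theta_1$. The samples outside the data cliques have chi-square divergence at most $e^{F^2/R}-1=o(1)$ from uniform, so we may replace them by uniform samples.

Each block contains $B=\Lambda HN$ samples, and $B\theta_1^2\le F^2/T$. Given $x$, the masked samples are independent, and those in clique $(j,i)$ have mean $\theta_1\chi_jg_i(a_j)$. Let $\mu_j$ be the density of the masked samples of block $j$ relative to uniform.

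**Step 1: Independent signs hide the mean.** Consider an ideal experiment in which the signs $\chi_j$ are replaced by independent uniform signs, while the tag and the words are unchanged. Given $x$, each block is then an equal mixture of two product distributions. Its chi-square divergence from uniform is
$$\tfrac12\big[(1+\theta_1^2)^B+(1-\theta_1^2)^B\big]-1\le\cosh(F^2/T)-1\le F^4/T^2 .$$
Over all blocks, the divergence is at most $e^{F^4/T}-1=o(1)$. The ideal experiment is therefore within $o(1)$ in total variation of the case $\theta=0$.

**Step 2: Any $k$ real signs look independent.** Fix $I\subseteq[T]$ with $|I|\le k$. Consider the experiment in which the blocks in $I$ have densities $\mu_j$ and all other samples are uniform. We claim that replacing the real signs by ideal signs changes $\mathbb E\Psi$ by at most $\alpha=(4T)^{-k}$.

Suppose not, and replace the signs in $I$ one at a time. For some $j\in I$, one replacement changes the expectation by more than $\alpha/k$. The values of $\Phi$ at $k$ distinct points including $I$ are independent and uniform, and they determine $\Phi$. Fix all these values except $\rho=\Phi(j)$ so that the advantage is preserved.

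Let $\mathrm{leak}(\omega)$ contain the words of $P_{(\omega,0)}$ at the blocks in $I$, and the real signs of the blocks in $I\setminus\{j\}$. It has $O(k\log n)$ bits and does not depend on $\rho$. Since
$$P_{(\omega,\Phi)}=P_{(\omega,0)}+P_{(0,\Phi)},$$
the experiment can be sampled efficiently from $\varphi_n(\omega)$, $\mathrm{leak}(\omega)$, $\rho$ and a proposed sign for block $j$. We thus distinguish $(-1)^{\langle\omega,\rho\rangle}$ from a uniform sign with advantage $\alpha/k$, which gives a predictor with success probability at least $\frac12+\alpha/k$.

Apply Fact 2.3 and guess the leaked bits. The resulting circuit has size $2^{O(k\log n)}$ and inverts $\varphi_n$ with probability $2^{-O(k\log n)}$. Since $k\log n=o(n^\gamma)$, this contradicts Assumption 2.2.

**Step 3: Pass from $k$ blocks to all blocks.** Fix any words and signs, and put $\psi_j=\mu_j-1$. Under the uniform measure, the $\psi_j$ are independent, have mean zero, and satisfy
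$$\|\psi_j\|_2^2=(1+\theta_1^2)^B-1\le2F^2/T .$$
The terms of the expansion $\prod_j\mu_j=\sum_{I\subseteq[T]}\prod_{j\in I}\psi_j$ are therefore orthogonal. Since $k\ge12F^2$,
$$\Big\|\sum_{|I|>k}\prod_{j\in I}\psi_j\Big\|_2^2\le\sum_{t>k}\frac{(2F^2)^t}{t!}\le\sum_{t>k}\Big(\frac{2eF^2}{t}\Big)^t\le2^{-k}.$$
Discarding these terms changes $\mathbb E\Psi$ by at most $2^{-k/2}$, in both the real and the ideal experiment.

Substitute $\psi_j=\mu_j-1$ in the remaining terms. This gives a signed sum of at most $(2T+1)^k$ products $\prod_{j\in I}\mu_j$, each with $|I|\le k$. Step 2 applies to every product. The real and ideal expectations thus differ by at most
$$2\cdot2^{-k/2}+(2T+1)^k(4T)^{-k}=o(1).$$
Together with Step 1, this proves part 2. ∎
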